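# Limits of the axiomatic approach to Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jonsson characterized the average overtaking criterion on the reward streams generated by stationary policies in finite Markov decision processes (MDPs). One of his axioms requires any two such streams to be comparable. We study how far this requirement can be extended when preferences are measurable. In a deterministic two-state MDP, no Baire measurable or universally measurable preorder satisfying monotonicity, anonymity and stationarity compares all policies that switch evenly at a given irrational rate. A Borel preorder does so if stationarity is dropped. The obstruction is the Poisson equation, and it leads to exact limits for Baire measurable preorders satisfying Jonsson's five basic axioms. For minimal, uniquely ergodic deterministic dynamics with continuous rewards, and for finite MDPs with all randomized policies, such a preorder can compare all streams only if the average overtaking criterion already does. For a countable Markov chain with bounded rewards and arbitrary initial distributions, one exists exactly when the Poisson equation has a bounded solution. With universal measurability instead, finite MDPs fall into three classes, and in the middle class existence is independent of ZFC.

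## 1 Introduction

This paper studies how far the axiomatic theory of undiscounted Markov decision processes (MDPs) can be carried beyond stationary policies in finite models. We adopt the setting of Jonsson [13], where an agent's preferences are a preorder on sequences of expected rewards. General background on MDPs can be found in [23].

Without discounting, total rewards are usually infinite. The criteria of Blackwell [1] and Veinott [24] therefore compare two streams through the Abel or Cesàro sum of their difference. Jonsson gave these criteria a preference foundation. He starts from five basic axioms: monotonicity, anonymity, consistency, stationarity and translation invariance. He adds continuity and the requirement that streams generated by stationary policies in finite MDPs be comparable. On those streams, preferences must then agree with Veinott's average overtaking criterion [13, Theorem 2].

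Some restriction on comparability is unavoidable. Zame [26] and Lauwers [20] showed that monotone, anonymous preferences comparing *all* streams cannot be described explicitly, and Dubey and Laguzzi [4] obtained a version for the Baire property. These results, like the domain characterizations of Dubey and Mitra [5, 6], concern product sets, where each period's reward can be varied freely. The streams of a dynamic model rarely form such a set. This leaves three questions.

> **Q1.** On which larger sets of streams can a measurable preorder satisfy the axioms and compare every pair?
>
> **Q2.** Can such a preorder succeed where the average overtaking criterion fails?
>
> **Q3.** In which finite MDPs can comparability be extended from stationary policies to all policies?

Theorem 1 shows that, for minimal or ergodic deterministic dynamics, a measurable ranking forces bounded deviations from the average or a solution of the Poisson equation. With rewards in $\{0,1\}$, only monotonicity, anonymity and stationarity are needed. This gives an impossibility result on a one-parameter family of streams where the Zame–Lauwers obstruction is absent.

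Theorem 2 answers Q1, and answers Q2 in the negative, for Baire measurable preorders and minimal, uniquely ergodic dynamics with continuous rewards. Theorem 3 treats stochastic models with bounded rewards and random initial states, and yields an exact criterion for countable chains. Theorem 4 answers Q3 for every finite MDP, with randomized policies allowed.

That a real-valued, linear and translative evaluation solves the Poisson equation is a direct computation; see Xu [25, Section 4.2] for finite chains. Here no numerical evaluation is assumed. The solution has to be extracted from an ordinal ranking.

## 2 Preliminaries

Let $\mathscr U$ be the set of bounded real sequences $u=(u_1,u_2,\dots)$, called *streams*. We write
$$\sigma_n(u)=\sum_{t=1}^n u_t,\qquad \sigma(u)=(\sigma_n(u))_{n\ge1},\qquad \theta u=(u_2,u_3,\dots),\qquad e=(1,0,0,\dots).$$
If $w$ is a number or a finite word, $(w,u)$ is $w$ followed by $u$. The stream $u_{[n]}$ agrees with $u$ up to time $n$ and vanishes afterwards. When $\bar u=\lim_n\sigma_n(u)/n$ exists, the *deviations* of $u$ are
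$$\Delta_n(u)=\sigma_n(u)-n\bar u .$$

A stream $y$ is *regular* if $\sigma_n(\theta^m y)/n\to\bar y$ uniformly in $m$. Regular streams form a linear space that contains the convergent sequences and the sequences with bounded partial sums. A *Banach limit* is a positive linear functional $L$ on $\mathscr U$ with $L(1,1,\dots)=1$ and $L\circ\theta=L$. It assigns the value $\bar y$ to each regular $y$.

Two classes of streams will be central:
$$\mathscr B=\{u:\bar u\text{ exists and }\Delta(u)\text{ is bounded}\},\qquad \mathscr R=\{u\in\mathscr B:\Delta(u)\text{ is regular}\}.$$
A stationary policy in a finite MDP generates the sum of a periodic and a summable sequence. Its stream therefore lies in $\mathscr R$.

Throughout, $\succsim$ is a preorder on $\mathscr U$, with strict part $\succ$ and symmetric part $\sim$. It *ranks* $D\subset\mathscr U$ if $u\succsim v$ or $v\succsim u$ for all $u,v\in D$. The overtaking and average overtaking preorders are
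$$u\succsim_{\rm O}v\iff\liminf_n\sigma_n(u-v)\ge0,\qquad u\succsim_{\rm AO}v\iff\liminf_n\frac1n\sum_{k=1}^n\sigma_k(u-v)\ge0 .$$

We work in ZFC and give $\mathscr U$ the Borel structure inherited from $\mathbb R^{\mathbb N}$. Consider the sets $\{x\in K:u^x\succsim v^x\}$, where $K$ is a Polish space and $x\mapsto u^x$, $x\mapsto v^x$ are Borel maps into $\mathscr U$. We call $\succsim$

- *Baire measurable* if all these sets have the Baire property;
- *universally measurable* if all of them are measurable for every completed Borel probability on $K$;
- *measurable* if it has at least one of these two properties.

A preorder with a Borel graph, such as $\succsim_{\rm O}$ or $\succsim_{\rm AO}$, has both.

## 3 A motivating example

Policies that spread an action as evenly as possible over time are familiar from queueing control [11]. They are among the simplest non-stationary policies.

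**Example 1.** There are two states. The reward is $1$ in state $s_1$ and $0$ in state $s_0$. In each period the agent either keeps the current state or switches to the other. The system starts in $s_1$.

Fix a switching rate $\rho\in(0,1)$. For a phase $z\in[0,1)$, let $\pi^z$ be the policy that switches at time $t$ exactly when
$$\lfloor z+t\rho\rfloor>\lfloor z+(t-1)\rho\rfloor .$$
The reward at time $t$ is $1$ exactly when $\lfloor z+(t-1)\rho\rfloor$ is even. Put $\alpha=\rho/2$, let $Tx=x+\alpha$ on the circle $\mathbb R/\mathbb Z$, and let $r$ be the indicator of $[0,\frac12)$. Then $\pi^z$ generates
$$u^x=(r(x),r(Tx),r(T^2x),\dots),\tag{1}$$
where $x=z/2\in[0,\frac12)$. ∎

If $\rho$ is rational, these streams are periodic and $\succsim_{\rm AO}$ ranks them. If $\rho$ is irrational, they all have average $\frac12$, but their deviations are unbounded [17]. Monotonicity and anonymity still cause no difficulty: Appendix B gives a Borel preorder with both properties that ranks the streams. We will see that no measurable preorder does so once stationarity is added.

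## 4 Axioms

We keep the numbering of [13]. The five basic axioms apply to all $u,v,w\in\mathscr U$ and $c\in\mathbb R$.

> **A1** (monotonicity). If $u\ne v$ and $u_t\ge v_t$ for every $t$, then $u\succ v$.
>
> **A2** (anonymity). Swapping two entries of a stream gives an indifferent stream.
>
> **A3** (consistency). If $u_{[n]}\succ v_{[n]}$ for all large $n$, then $u\succsim v$.
>
> **A4** (stationarity [18]). $u\succsim v\iff(c,u)\succsim(c,v)$.
>
> **A5** (translation invariance). $u\succsim v\implies u+w\succsim v+w$.

Both $\succsim_{\rm O}$ and $\succsim_{\rm AO}$ satisfy A1–A5 [13, Section 4]. The axiom we wish to extend is **A6**, which says that $\succsim$ ranks the streams of stationary policies in finite MDPs. The remaining two axioms appear only in our positive results.

> **A7** (continuity). Each set $\{v:u\succsim v\}$ is closed in the metric $\min\{1,\sum_t|v_t-v'_t|\}$.
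>
> **A8** (compensation). $(\bar u,u)\sim u$ whenever $\bar u$ exists.

Under A5, we have $u\succsim v$ if and only if $u-v\succsim0$, and the set $\{d:d\succsim0\}$ is closed under addition. Under A2, a stream whose only nonzero entry is $c$ is indifferent to $ce$. Hence A2 and A5 give
$$d\sim\Big(\sum_td_t\Big)e\quad\text{for every finitely supported }d.\tag{2}$$

The following tool is a Hahn–Banach version of an averaging argument of Jonsson and Voorneveld [14, Proposition 1].

**Lemma 1.** *Let $\succsim$ satisfy A1–A5.*

*(i) If $\liminf_n\sigma_n(u-v)>0$, then $u\succ v$.*

*(ii) There is a Banach limit $L$ such that $L(\sigma(u-v))\ge0$ whenever $u\succsim v$ and $\sigma(u-v)$ is bounded.*

*Proof.* Let $d=u-v$ and $0<\varepsilon<\liminf_n\sigma_n(d)$. By (2) and A1, $(d-\varepsilon e)_{[n]}\succ0$ for large $n$. By A3 and A5, $d\succsim\varepsilon e\succ0$. This proves (i).

Let $C=\{\sigma(d):d\succsim0\}\cap\mathscr U$ and $Ry=(0,y)$. The set $C$ is closed under addition and, by A4, under $R$. By (i), every $y\in C$ has $\limsup y\ge0$. This inequality extends to nonnegative rational combinations by clearing denominators. It then extends by continuity to the convex cone $\hat C$ generated by $C$.

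Consider $z=y+w-Rw$ with $y\in\hat C$ and $w\in\mathscr U$. For every $m$,
$$\frac1m\sum_{k=0}^{m-1}R^kz=\frac1m\sum_{k=0}^{m-1}R^ky+\frac{w-R^mw}{m}.$$
The upper limit of the left side is at most $\limsup z$. That of the right side is at least $-2\|w\|_\infty/m$. Thus $\limsup z\ge0$.

The convex cone of all such $z$ is therefore disjoint from the open convex cone $\{y:\sup y<0\}$. Separating them gives a positive linear functional $L$, with $L(1,1,\dots)=1$, that is nonnegative on the first cone. So $L\ge0$ on $C$ and $L\circ R=L$. Positivity and $R$-invariance force $L(e)=0$. Since $R\theta w=w-w_1e$, we get $L\circ\theta=L$. ∎

Jonsson's characterization carries over to $\mathscr R$ with essentially his proof. We record this as the baseline for what follows.

**Proposition 1.** *The preorder $\succsim_{\rm AO}$ ranks $\mathscr R$. Any preorder that satisfies A1–A5 and A7 and ranks $\mathscr R$ agrees with $\succsim_{\rm AO}$ on $\mathscr R$.*

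*Proof.* Let $u,v\in\mathscr R$. If $\bar u>\bar v$, both preorders strictly prefer $u$, by Lemma 1(i). If $\bar u=\bar v$, then $y=\sigma(u-v)$ is regular, and $u\succsim_{\rm AO}v$ means $\bar y\ge0$. By Lemma 1(ii), $u\succsim v$ implies $\bar y\ge0$. Conversely, if $\bar y\ge0$, the same lemma rules out $v-\varepsilon e\succsim u$ for every $\varepsilon>0$. Hence $u\succsim v-\varepsilon e$, and A7 gives $u\succsim v$. ∎

## 5 An impossibility result

In a deterministic MDP with state space $K$, a stationary policy determines a map $T:K\to K$ and a reward function $r:K\to\mathbb R$. From the initial state $x$ it generates the stream $u^x$ in (1). The associated *Poisson equation*, for a constant $g$ and a real function $h$, is
$$g+h(x)=r(x)+h(Tx).\tag{3}$$
A homeomorphism of a compact metric space is *minimal* if every forward orbit is dense.

**Theorem 1.** *Let $K$ be Polish, $T$ Borel, and $r$ bounded and Borel. Let $\succsim$ satisfy A1, A2 and A4, and also A5 unless $r$ takes values in $\{0,1\}$. Suppose that $\succsim$ ranks $\{u^x:x\in K_0\}$ for a Borel set $K_0\subset K$.*

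*(a) Suppose that $K$ is compact, $T$ is a minimal homeomorphism, $K_0$ is nonmeager and $\succsim$ is Baire measurable. Then $u^x\in\mathscr B$ for a comeager set of $x$. If $r$ is continuous, then (3) has a continuous solution.*

*(b) Suppose that $T$ preserves an ergodic probability $\mu$, that $\mu(K_0)>0$ and that $\succsim$ is universally measurable. Then (3) holds $\mu$-almost everywhere for some Borel function $h$, with $g=\int r\,d\mu$.*

*Proof.* The proof rests on two lemmas. The first uses measurability and none of the axioms. The second uses the axioms and no measurability.

Let $K$ be any Polish space. In the Baire case, call a subset of $K$ or $K^2$ *large* if it has the Baire property and is nonmeager. In the measure case, fix a Borel probability $\mu$ on $K$, and call a set *large* if it is measurable and has positive measure for $\mu$ or $\mu\times\mu$. Every large set contains a large Borel set.

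**Lemma 2.** *Let $x\mapsto u^x$ be any Borel map from $K$ to $\mathscr U$, and let $K_0$ be a large Borel set. Suppose that $\succsim$ is measurable in the corresponding sense and ranks $\{u^x:x\in K_0\}$. Then there are large Borel sets $A,B$ such that $u^a\succsim u^b$ for every $a\in A$ and every $b\in B$.*

*Proof.* Let $G=\{(x,y)\in K_0^2:u^x\succsim u^y\}$. This set and its transpose cover $K_0^2$, so $G$ is large. By the Kuratowski–Ulam theorem [16, 8.41] or Fubini's theorem, there are large sets $H,H'\subset K_0$ such that the sections
$$G_x=\{b:(x,b)\in G\},\qquad G^y=\{a:(a,y)\in G\}$$
are large for all $x\in H$ and $y\in H'$.

If $H\times H'\subset G$, take large Borel subsets of $H$ and $H'$. Otherwise $u^y\succ u^x$ for some $x\in H$ and $y\in H'$. Transitivity then gives $G^y\times G_x\subset G$, and we take large Borel subsets of these two sections. ∎

It matters that Lemma 2 covers *every* pair in $A\times B$. We will apply it to pairs on a common orbit, and these typically form a negligible subset of $K^2$.

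**Lemma 3.** *Let $u\in\mathscr U$. Let $\succsim$ satisfy A1, A2 and A4, and also A5 unless $u$ takes values in $\{0,1\}$. Suppose that $J,J'$ are infinite sets of nonnegative integers with $\theta^ju\succsim\theta^ku$ for all $j\in J$ and $k\in J'$. Then, for some $g\in\mathbb R$, the sequence $\sigma_n(u)-ng$ is bounded above on $J$ and bounded below on $J'$.*

*Proof.* If $u$ takes values in $\{0,1\}$, use words over $\{0,1\}$ and put $\Gamma=\mathbb Z$. We may then assume that both values occur infinitely often, since the claim is trivial for an eventually constant stream. Otherwise, use words over $\mathbb R$ and put $\Gamma=\mathbb R$.

Let $|w|$ and $\Sigma w$ be the length and the sum of a word $w$. Say that the stream $(w,\theta^mu)$ has *type*
$$\big(|w|-m,\ \Sigma w-\sigma_m(u)\big)\in\mathbb Z\times\Gamma .$$
A stream may have several types. Every type occurs; in the binary case this is because $\sigma_m(u)$ and $m-\sigma_m(u)$ both tend to infinity.

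Two streams of the same type are indifferent. Indeed, moving entries of $u$ into the word does not change the type, so the streams can be written with the same $m$. Their words then have equal lengths and equal sums. In the binary case the words are permutations of each other, and A2 applies. In the other case (2) applies.

Hence $\succsim$ induces a preorder on $\mathbb Z\times\Gamma$. Prefixing a letter $a$ adds $(1,a)$ to the type, and these vectors generate the group. By A4, the induced preorder is translation invariant. So the set $C$ of types that are at least as good as $(0,0)$ is closed under addition. For $c<0$, some stream of type $(0,c)$ is obtained by lowering entries of $u$. Thus $(0,c)\notin C$, by A1.

Since $\theta^ku$ has type $(-k,-\sigma_k(u))$, the hypothesis gives
$$\big(k-j,\ \sigma_k(u)-\sigma_j(u)\big)\in C\qquad(j\in J,\ k\in J').\tag{4}$$
As $J$ and $J'$ are infinite, first coordinates of both signs occur in $C$. If $(n,c)$ and $(-n',c')$ lie in $C$, with $n,n'>0$, then $(0,n'c+nc')\in C$. Hence $c/n\ge-c'/n'$.

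Choose a real $g$ between the supremum of the numbers $-c'/n'$ and the infimum of the numbers $c/n$. Then $c\ge ng$ for every $(n,c)\in C$, whatever the sign of $n$. By (4),
$$\sigma_j(u)-jg\le\sigma_k(u)-kg\qquad(j\in J,\ k\in J').$$
This proves the lemma. ∎

We return to Theorem 1. Take $A$ and $B$ from Lemma 2, and note that $\theta^ju^x=u^{T^jx}$.

(a) The sets $A$ and $B$ are comeager in nonempty open sets $U$ and $U'$. For a comeager set of $x$, the forward orbit avoids $(U\setminus A)\cup(U'\setminus B)$. For such an $x$, let
$$J=\{j:T^jx\in U\},\qquad J'=\{k:T^kx\in U'\}.$$
By minimality and compactness, both sets have bounded gaps. The sequence $\sigma_n(u^x)-ng$ from Lemma 3 has bounded increments, is bounded above on $J$, and is bounded below on $J'$. It is therefore bounded, and $u^x\in\mathscr B$.

The last assertion follows from the Gottschalk–Hedlund theorem [10]: if a continuous function has bounded sums along one forward orbit of a minimal homeomorphism, then it equals $h-h\circ T$ for a continuous $h$.

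(b) Put $g=\int r\,d\mu$. By ergodicity, $\mu(A\cap T^{-m}B)>0$ for some $m$. For almost every $x$, we have $\bar u^x=g$ and the orbit visits $A\cap T^{-m}B$ infinitely often. Apply Lemma 3 to the sets $J,J'$ of times at which it visits $A$ and $B$. Dividing by $n$ shows that the constant in the lemma equals $g$. Define the Borel function
$$h(x)=\limsup_{j\to\infty,\ T^jx\in A}\big(\sigma_j(u^x)-jg\big).$$
The upper bound on $J$ gives $h(x)<\infty$. Infinitely many $j\in J$ satisfy $j+m\in J'$, so the lower bound on $J'$ gives $h(x)>-\infty$. Finally, (3) follows from $\sigma_{j+1}(u^x)=r(x)+\sigma_j(u^{Tx})$. ∎

If $r$ is integer-valued and (3) holds almost everywhere, then $\exp(2\pi ih)$ is an eigenfunction of $T$ with eigenvalue $\exp(2\pi ig)$. This observation comes from discrepancy theory [9, 22]. It shows, for instance, that the ranking in (b) cannot exist for any weakly mixing $\{0,1\}$-valued process with mean strictly between $0$ and $1$. It also settles Example 1.

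**Corollary 1.** *If $\rho$ is irrational, no measurable preorder satisfying A1, A2 and A4 ranks the streams of Example 1.*

*Proof.* The rotation $T$ is minimal, and it is ergodic for Lebesgue measure. Its eigenvalues are $\exp(2\pi ik\alpha)$, $k\in\mathbb Z$, and $-1$ is not among them. So (3) has no measurable solution with $g=\frac12$. By Theorem 1(b), with $K_0=[0,\frac12)$, the preorder cannot be universally measurable.

If it were Baire measurable, Theorem 1(a) would give an $x$ with $|\Delta_n(u^x)|\le c$ for all $n$. Then $|\sigma_n(u^y)-n/2|\le2c$ for every $y$ in the forward orbit of $x$. This orbit is dense, and $y\mapsto\sigma_n(u^y)$ is constant on each of finitely many half-open arcs. The bound therefore holds for every $y$. But then $h(y)=\limsup_n(\sigma_n(u^y)-n/2)$ is a bounded Borel solution of (3), a contradiction. ∎

## 6 Characterizations

We now give necessary and sufficient conditions for a measurable ranking in three settings.

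### 6.1 First characterization: deterministic dynamics

**Theorem 2.** *Let $T$ be a minimal homeomorphism of a compact metric space $K$, let $r$ be continuous, and let $D=\{u^x:x\in K\}$. If $T$ has a unique invariant probability, the following are equivalent.*

*(i) Some Baire measurable preorder satisfying A1, A2, A4 and A5 ranks $D$.*

*(ii) Equation (3) has a continuous solution.*

*(iii) $D\subset\mathscr R$.*

*(iv) $\succsim_{\rm AO}$ ranks $D$.*

*If $r$ takes values in $\{0,1\}$, then, even without unique ergodicity, (ii) holds if and only if some Baire measurable preorder satisfying A1, A2 and A4 ranks $D$.*

In the uniquely ergodic case there are thus two possibilities. Either $D$ is covered by Proposition 1, or no Baire measurable criterion satisfying the basic axioms ranks it.

*Proof.* Theorem 1(a) gives (i)⇒(ii). Under (ii), $\Delta_n(u^x)=h(x)-h(T^nx)$. Ergodic averages of a continuous function converge uniformly when $T$ is uniquely ergodic, so (iii) follows. Proposition 1 gives (iii)⇒(iv). Since $\succsim_{\rm AO}$ is Borel, (iv)⇒(i).

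In the last assertion, the necessity of (ii) is again Theorem 1(a). For sufficiency we adapt a criterion of Dutta [7]. Given $g\in\mathbb R$ and an infinite set $I\subset\mathbb N$, put
$$\Lambda(u)=\liminf_{n\in I}\big(\sigma_n(u)-ng\big)\in[-\infty,\infty].$$
Let $u\succsim_{I,g}v$ mean that one of the following holds:

- $\Lambda(u)>\Lambda(v)$;
- $\Lambda(u)=\Lambda(v)$ is finite;
- $\Lambda(u)=\Lambda(v)$ is infinite and $u\succsim_{\rm O}v$.

This is a Borel preorder, and it satisfies A1 and A2. If $u_{[n]}\succ_{I,g}v_{[n]}$, then $\sigma_n(u)>\sigma_n(v)$. When this holds for all large $n$, we have both $\Lambda(u)\ge\Lambda(v)$ and $u\succsim_{\rm O}v$. So A3 holds.

For $I=\mathbb N$ we have $\Lambda(c,u)=c-g+\Lambda(u)$, which gives A4. Under (ii), $\Lambda$ is finite on $D$, so $\succsim_{\mathbb N,g}$ ranks $D$. ∎

### 6.2 Second characterization: random initial states

Call $D\subset\mathscr U$ a *mixture domain* if it is uniformly bounded and closed under $\theta$ and under countable convex combinations.

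For example, take a stationary policy in any MDP with bounded rewards, with transition kernel $Q$ and reward function $r$. An initial distribution $\nu$ generates the stream $u^\nu_t=\nu Q^{t-1}r$. Since $\theta u^\nu=u^{\nu Q}$, these streams form a mixture domain.

A *medial limit* is a finitely additive probability on all subsets of $\mathbb N$ that vanishes on singletons and is universally measurable as a function on $\{0,1\}^{\mathbb N}$. Christensen and Mokobodzki showed that medial limits exist under the continuum hypothesis (see [19, 21]). Larson [19] showed that their nonexistence is also consistent with ZFC, provided ZFC is consistent.

**Theorem 3.** *(a) If a measurable preorder satisfies A1–A5 and ranks a mixture domain $D$, then $D\subset\mathscr B$.*

*(b) If a medial limit exists, then some universally measurable preorder satisfies A1–A5, A7 and A8 and ranks $\mathscr B$.*

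*Proof.* For (a), we embed the order in which the last differing binary digit decides. This is a standard obstruction to measurable linear orders; see Kanovei [15].

**Lemma 4.** *Let $\succsim$ be measurable and satisfy A1–A5, and let $L$ be as in Lemma 1. Let $v^0,v^1,\dots$ be uniformly bounded streams such that each $\sigma(v^n-v^0)$ is bounded. If $\succsim$ ranks their countable convex combinations, then the numbers $c_n=L(\sigma(v^n-v^0))$ are bounded.*

*Proof.* Suppose not. Choose $n_i$ with $|c_{n_i}|\ge4^i$ for $i\ge1$, and put $p_i=2^i/|c_{n_i}|\le2^{-i}$. Label the streams $v^0$ and $v^{n_i}$ as $w^{i,0}$ and $w^{i,1}$, in such a way that $L(\sigma(w^{i,1}-w^{i,0}))=|c_{n_i}|$. For $x\in\{0,1\}^{\mathbb N}$, let
$$u^x=\Big(1-\sum_ip_i\Big)v^0+\sum_ip_i\,w^{i,x_i}.$$
The map $x\mapsto u^x$ is continuous, and $\succsim$ ranks its image.

Let $a,b$ be binary words of a common length $m$, and let $x=(a,0,z)$ and $y=(b,1,z)$. Then
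$$L(\sigma(u^x-u^y))=\sum_{i=1}^{m+1}2^i(x_i-y_i)<0,$$
so $u^x\succsim u^y$ fails.

Take $A,B$ from Lemma 2, using fair coin tossing in the measure case. In the Baire case, there are words $a,b$ of a common length such that $A$ and $B$ are comeager in the respective cylinders. In the measure case, the density theorem gives words of a common length in whose cylinders $A$ and $B$ have relative measure above $\frac34$.

The sets $\{z:(a,0,z)\in A\}$ and $\{z:(b,1,z)\in B\}$ are then both comeager, or both of measure above $\frac12$. They have a common point, which contradicts the choice of $A$ and $B$. ∎

(a) Let $u\in D$ and $v^n=\theta^nu$. Then
$$\sigma_m(v^n-v^0)=u_{m+1}+\dots+u_{m+n}-\sigma_n(u),$$
so $c_n=nL(u)-\sigma_n(u)$. By Lemma 4 these numbers are bounded. Hence $u\in\mathscr B$.

(b) Fix $\beta_i\in(0,1)$ with $\beta_i\uparrow1$, and put
$$W_i(d)=\sum_t\beta_i^{t-1}d_t=(1-\beta_i)\sum_n\beta_i^{n-1}\sigma_n(d),\qquad W(d)=(W_i(d))_{i\ge1}.\tag{5}$$
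Let $M$ denote integration against a medial limit. For an arbitrary real sequence $y$, let
$$M^*(y)=\sup\{M(b):b\in\mathscr U,\ b\le y\},\qquad\sup\emptyset=-\infty .$$
Then $\liminf y\le M^*(y)\le\limsup y$. Define
$$u\succsim v\iff M^*(W(u-v))\ge0.\tag{6}$$
The set $\{y:M^*(y)\ge0\}$ is closed under addition, so (6) is a preorder satisfying A5. We check the other axioms.

- If $d\ge0$ and $d\ne0$, then $\liminf W(d)>0$. This gives A1.
- For finitely supported $d$, we have $W_i(d)\to\sum_td_t$. This gives A2.
- The hypothesis of A3 thus says that $\sigma_n(u-v)>0$ for large $n$. By (5), $\liminf W(u-v)\ge0$, which gives A3.
- We have $W_i(0,d)=\beta_iW_i(d)$. Multiplication by $(\beta_i)$ is an order-preserving bijection of $\mathscr U$ that leaves $M$ unchanged, so it leaves $M^*$ unchanged. This gives A4.
- The bound $|W_i(d)-W_i(d')|\le\sum_t|d_t-d'_t|$ gives A7.
- If $\bar u$ exists, then $W_i((\bar u,u)-u)=\bar u-(1-\beta_i)W_i(u)\to0$. This gives A8.

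Uniform approximation by simple functions shows that $M$ is universally measurable on each cube $[-k,k]^{\mathbb N}$. Moreover, $M^*(y)=\sup_kM(\min(y,k))$ if $y$ is bounded below, and $M^*(y)=-\infty$ otherwise. So (6) is universally measurable.

Finally, for $u\in\mathscr B$,
$$W_i(u)=\frac{\bar u}{1-\beta_i}+(1-\beta_i)\sum_n\beta_i^{n-1}\Delta_n(u).\tag{7}$$
If $u,v\in\mathscr B$, then $W(u-v)$ either tends to $\pm\infty$ or is bounded. On bounded sequences $M^*=M$ is linear. In either case $u$ and $v$ are comparable. ∎

For countable chains, no medial limit is needed.

**Corollary 2.** *Let $Q$ be a transition matrix on a countable set, let $r$ be bounded, and let $D$ consist of the streams $u^\nu$ for all initial distributions $\nu$. The following are equivalent.*

*(i) Some measurable preorder satisfying A1–A5 ranks $D$.*

*(ii) There are bounded functions $g,h$ with $g=Qg$ and $g+h=r+Qh$.*

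*(iii) Some Borel preorder satisfying A1–A5 ranks $D$.*

*Proof.* Assume (i), so that $D\subset\mathscr B$. Let $u^s$ be the stream from state $s$, and put $g(s)=\bar u^s$. Dominated convergence gives $\bar u^\nu=\nu g$. Hence $g=Qg$ and $\Delta_n(u^\nu)=\sum_s\nu(s)\Delta_n(u^s)$. The uniform boundedness principle on $\ell^1$ yields
$$\sup_{n,s}|\Delta_n(u^s)|<\infty.\tag{8}$$
By (7) and (8), the functions $h_i(s)=W_i(u^s)-g(s)/(1-\beta_i)$ are uniformly bounded. Pass to a subsequence of $(\beta_i)$ along which they converge pointwise. Since $h_i=r-g+\beta_iQh_i$, the limit satisfies (ii).

Assume (ii). Then $\Delta_n(u^s)=(h-Q^nh)(s)$, so (8) holds and we can choose $(\beta_i)$ as above. By dominated convergence, $W(u^\nu-u^{\nu'})$ has a limit in $[-\infty,\infty]$ for all $\nu,\nu'$. Replace $M^*$ by $\liminf$ in (6). The resulting Borel preorder ranks $D$, and it satisfies A1–A5 by the same verification. This gives (iii), which implies (i). ∎

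Condition (ii) can fail in very stable models. Take a positive recurrent birth–death chain on $\{0,1,2,\dots\}$, with reward $1$ at the origin and $0$ elsewhere. The gain $g$ is a positive constant and $\Delta_s(u^s)=-sg$, so (8) fails.

### 6.3 Third characterization: all policies in a finite MDP

Consider an MDP with finite state space $\mathscr S$, finite action space $\mathscr A$, rewards $r(s,a)$ and transition probabilities $p_a(s'|s)$. Policies may now be randomized and history dependent. Let $D_s$ be the set of streams they generate from $s$. It is closed under countable convex combinations, since a lottery over policies is equivalent to a single randomized policy [3].

Let $F$ be the set of maps $f:\mathscr S\to\mathscr A$, viewed as stationary policies, and let $u(s,f)$ be the stream that $f$ generates from $s$. The *gain* $g_f(s)$ is the average of $u(s,f)$. The *bias* $b_f(s)$ is the average of $\Delta(u(s,f))$.

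An *end component* [2] is a nonempty set $E$ of state–action pairs, with set of states $\mathscr S_E$, that has two properties. Pairs in $E$ never lead outside $\mathscr S_E$, and every state of $\mathscr S_E$ can be reached from every other using pairs in $E$. We say that $f$ *stays in* $E$ if $(s,f(s))\in E$ for all $s\in\mathscr S_E$.

The classification uses two conditions, both of which involve only stationary policies.

> **C1.** If $s$ is recurrent under some policy in $F$, then all policies in $F$ have the same gain at $s$.
>
> **C2.** For each end component $E$, all policies in $F$ that stay in $E$ have the same bias on $\mathscr S_E$.

Say that $\succsim$ *ranks all policies* if it ranks $D_s$ for each $s$.

**Theorem 4.** *Consider a finite MDP with randomized policies.*

*(a) If C1 and C2 hold, then every $D_s$ is contained in $\mathscr R$, so $\succsim_{\rm AO}$ ranks all policies.*

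*(b) If C1 holds and C2 fails, then no Baire measurable preorder satisfying A1–A5 ranks all policies. A universally measurable one exists if and only if a medial limit exists.*

*(c) If C1 fails, then no measurable preorder satisfying A1–A5 ranks all policies.*

The proof is in Appendix A. All three cases occur. The motivating example of [13] falls under (a), and the MDP of our Example 1 falls under (c).

For (b), keep the states and actions of Example 1. Let the reward be $1$ for a switch from $s_0$ to $s_1$, $-1$ for a switch back, and $0$ otherwise. The agent can thus borrow one unit and repay it at any time. Every gain is zero. The bias at $s_0$ is $0$ for never borrowing and $1$ for borrowing and never repaying. Whether a universally measurable preorder satisfying A1–A5 ranks all policies of this two-state MDP is therefore independent of ZFC, if ZFC is consistent.

## Appendices

Appendix A proves Theorem 4. Appendix B shows that neither the axioms nor measurability can be dropped from Theorem 1.

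## A Proof of Theorem 4

Write $P_a\varphi(s)=\sum_{s'}p_a(s'|s)\varphi(s')$, and let $X_t$ be the state at time $t$. We use three standard facts about finite MDPs [23, Chapters 6, 8 and 9].

- **F1.** For each discount factor $\beta<1$, some $f\in F$ is optimal among all policies from every state.
- **F2.** The function $g=\max_fg_f$ satisfies $P_ag\le g$ for every action $a$.
- **F3.** In a communicating MDP, such as an end component, the maximal gain is a constant $\gamma$ attained at all states by one stationary policy. There is also a function $h$ with $\gamma+h(s)\ge r(s,a)+P_ah(s)$ for all its pairs.

**Part (c).** Let $s$ be recurrent under $f$, and let $g_{f'}(s)\ne g_f(s)$. For $n\ge0$, consider the policy that starts in $s$, follows $f$ until the first time $\tau>n$ with $X_\tau=s$, and follows $f'$ from then on. Let $v^n$ be its stream, so that $v^0=u(s,f')$.

The expectation of $\tau-n$ is bounded uniformly in $n$, and $u(s,f)$ and $u(s,f')$ lie in $\mathscr B$. Conditioning on $\tau$ gives
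$$\sigma_m(v^n)=ng_f(s)+(m-n)g_{f'}(s)+O(1),$$
uniformly in $m\ge n\ge0$. So $\sigma(v^n-v^0)$ is bounded, and every Banach limit assigns it the value $n(g_f(s)-g_{f'}(s))+O(1)$. Lemma 4 now gives (c).

**Consequences of C1.** We begin with two observations that hold in every finite MDP.

First, suppose that a set $Y$ of pairs contains no pair $(s,f(s))$ with $s$ recurrent under $f$. Then the expected number of uses of $Y$ is bounded over all initial states and policies. Indeed, it is finite for each of the finitely many $f\in F$. Apply F1 to the reward $1_Y$ and let $\beta\uparrow1$.

Second, let $(s,a)$ belong to an end component $E$. Choose $f(s)=a$, and at each other state of $\mathscr S_E$ choose the first action of a shortest path to $s$ within $E$. Then $f$ stays in $E$ and has a single recurrent class in $\mathscr S_E$, which contains $s$.

**Lemma 5.** *Let $\tilde r$ be a reward function on an end component $E$. Suppose that every $f$ staying in $E$ has gain $\gamma$ for $\tilde r$ at every state of $\mathscr S_E$. Then there is a function $h$ with $\tilde r(s,a)=\gamma+h(s)-P_ah(s)$ on $E$.*

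*Proof.* By F3, there is an $h$ for which the slack $\gamma+h(s)-P_ah(s)-\tilde r(s,a)$ is nonnegative on $E$. Given $(s,a)\in E$, take $f$ from the second observation. The slack has mean zero under the invariant distribution of $f$ on $\mathscr S_E$, and this distribution gives positive mass to $s$. So the slack vanishes at $(s,a)$. ∎

Now assume C1. Put $g=\max_fg_f$, $g^-=\min_fg_f$ and $Z=\{s:g(s)=g^-(s)\}$. Applying F2 to $r$ and $-r$ gives $P_ag\le g$ and $P_ag^-\ge g^-$. Hence no action leads out of $Z$, and $P_ag=g$ on $Z$ for every $a$.

By C1 and the first observation, the expected time spent outside $Z$ is at most some integer $c\ge1$, for all initial states and policies. Markov's inequality, applied every $2c$ periods, shows that $\mathbb P(X_t\notin Z)$ decays geometrically. It follows that $\mathbb Eg(X_t)$ converges at a geometric rate under every policy.

By the second observation, $\mathscr S_E\subset Z$ for each end component $E$. By the maximum principle, $g$ equals a constant $g_E$ on $\mathscr S_E$.

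Distinct maximal end components have disjoint sets of states. Let $E^*$ be their union. Apply Lemma 5 to each of them and put $h=0$ at the remaining states. This gives
$$r(s,a)=g(s)+h(s)-P_ah(s)\qquad\text{for }(s,a)\in E^*.\tag{9}$$

Each recurrent class of a stationary policy defines an end component. So, by the first observation, pairs outside $E^*$ are used a finite expected number of times. Hence, for the stream $u$ of any policy, the sequence
$$u_t-\mathbb Eg(X_t)-\mathbb Eh(X_t)+\mathbb Eh(X_{t+1})$$
is absolutely summable. Consequently $\bar u=\lim_t\mathbb Eg(X_t)$, and
$$\Delta_n(u)+\mathbb Eh(X_{n+1})\ \text{ converges as }n\to\infty.\tag{10}$$
In particular, $D_s\subset\mathscr B$ for every $s$.

Let $Q^*(f)$ be the Cesàro limit of the powers of the transition matrix of $f$. If $f$ stays in an end component $E$, then (9) gives
$$b_f=h-Q^*(f)h\quad\text{on }\mathscr S_E.\tag{11}$$

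**Part (a).** Let $E$ be a maximal end component. By C2 and (11), the restriction of $Q^*(f)h$ to $\mathscr S_E$ is the same for all $f$ staying in $E$. One such $f$ has a single recurrent class there, so this restriction is constant. Subtract the constant from $h$ on $\mathscr S_E$; this preserves (9).

Lemma 5, with $\tilde r(s,a)=h(s)$ and $\gamma=0$, now gives a function $w$ with $h(s)=w(s)-P_aw(s)$ on $E^*$. So, under any policy, $\mathbb Eh(X_t)$ differs from $\mathbb Ew(X_t)-\mathbb Ew(X_{t+1})$ by a summable sequence. It has bounded partial sums and is therefore regular. By (10), $u\in\mathscr R$.

**Part (b).** If a medial limit exists, Theorem 3(b) supplies the required preorder, since $D_s\subset\mathscr B$.

Conversely, let $\succsim$ satisfy A1–A5 and rank all policies, and take $L$ from Lemma 1. Let C2 fail for $E$. By F3 and (11), the MDP on $E$ with reward $-h$ has constant minimal and maximal gains $m_0<m_1$. Let $f_0$ and $f_1$ attain them.

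Divide time into consecutive blocks $I_1,I_2,\dots$ with $|I_i|=i$, and fix $s\in\mathscr S_E$. For $x\subset\mathbb N$, let $u^x$ be the stream generated from $s$ by using $f_1$ on the blocks with $i\in x$ and $f_0$ on the others. Let $\chi^x$ be the indicator of $\bigcup_{i\in x}I_i$. By (9),
$$\sigma_n(u^x)=ng_E+h(s)-\mathbb Eh(X_{n+1}).$$

Consider the sequence $-\mathbb Eh(X_t)-m_0-(m_1-m_0)\chi^x_t$. Its sums over intervals inside a single block are uniformly bounded, because stationary policies have bounded deviations. An interval of length $n$ meets at most $\sqrt{2n}+2$ blocks. The sequence is therefore regular with average zero, and
$$L\big(\sigma(u^x-u^\emptyset)\big)=(m_1-m_0)\,\kappa(x),\qquad\text{where }\kappa(x)=L(\chi^x).$$
The function $\kappa$ is a finitely additive probability on the subsets of $\mathbb N$, and it vanishes on finite sets.

For $q\in[0,1]$, the stream $v^q=qu^{\mathbb N}+(1-q)u^\emptyset$ lies in $D_s$. By Lemma 1 and comparability, $u^x\succsim v^q$ holds if $\kappa(x)>q$ and fails if $\kappa(x)<q$. So, for $0\le c<1$,
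$$\{x:\kappa(x)>c\}=\bigcup_{q\in\mathbb Q\cap(c,1]}\{x:u^x\succsim v^q\}.$$
The map $x\mapsto u^x$ is continuous in the product topologies. If $\succsim$ is universally measurable, it follows that $\kappa$ is a medial limit.

If $\succsim$ is Baire measurable, then so is $\kappa$. A classical argument rules this out. Since $\kappa$ ignores finite changes, the topological zero–one law [16, 8.47] makes it constant on a comeager set $G$. Complementation is a homeomorphism, so the constant is $\frac12$.

The maps sending $(x,y)$ to $x$, to $x\cap y$ and to $x\setminus y$ are continuous and open. Hence, for some pair $(x,y)$, all three sets lie in $G$. Additivity then gives $\frac12=\frac12+\frac12$, a contradiction. ∎

## B Necessity of the assumptions in Theorem 1

Let $\rho$ be irrational. Each of the following preorders ranks the streams of Example 1 and meets all but one of the requirements of Corollary 1.

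*Without A1.* Declare all streams indifferent.

*Without A2.* Compare the sums $\sum_t2^{-t}u_t$.

*Without A4.* Let $I$ be the set of denominators of the continued fraction convergents of $\alpha$. The Denjoy–Koksma inequality [12] states that, for $q\in I$ and every $x$, the quantity $|\sigma_q(u^x)-q\int r|$ is at most the total variation of $r$. Here the variation is $2$. So the function $\Lambda$ of Section 6.1, with $g=\frac12$, is finite on all the streams. The Borel preorder $\succsim_{I,1/2}$ ranks them and satisfies A1–A3.

*Without measurability.* In (6), replace $M^*$ by the limit in $[-\infty,\infty]$ along a free ultrafilter, in the spirit of Fleurbaey and Michel [8]. The resulting preorder ranks $\mathscr U$, and it satisfies A1–A5 by the verification following (6).

Finally, A5 cannot be omitted from Theorem 1 even when $r$ takes only three values. Keep the rotation of Example 1 and choose a rational $\eta$ with $0<\eta<\alpha$. Let $k$ be the indicator of $[0,\eta)$, and put $r=2k-k\circ T$. Since $\alpha<\frac12$, the functions $k$ and $k\circ T$ have disjoint supports. So $r$ takes the values $-1$, $0$ and $2$.

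The mean of $r$ is $\eta$, and $\exp(2\pi i\eta)$ is not an eigenvalue of $T$. As in the proof of Corollary 1, the conclusions of both parts of Theorem 1 fail.

Now let $\phi(c)=\min(c,c/2)$, applied to streams entry by entry, and define
$$u\succsim v\iff\phi(u)\succsim_{\rm AO}\phi(v).$$
This Borel preorder satisfies A1–A4. Since $\phi\circ r=k-k\circ T$, we have $\sigma_n(\phi(u^x))=k(x)-k(T^nx)$. This sequence has average $k(x)-\eta$ for every $x$. Hence $\succsim$ ranks all the streams $u^x$.

## References

1. D. Blackwell. Discrete dynamic programming. *Ann. Math. Statist.* 33:719–726, 1962.
2. L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.
3. C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37:276–278, 1966.
4. R. S. Dubey and G. Laguzzi. Social welfare relations and irregular sets. *Ann. Pure Appl. Logic* 174, 2023.
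5. R. S. Dubey and T. Mitra. On equitable social welfare functions satisfying the Weak Pareto Axiom: a complete characterization. *Int. J. Econ. Theory* 7:231–250, 2011.
6. R. S. Dubey and T. Mitra. Combining monotonicity and strong equity: construction and representation of orders on infinite utility streams. *Soc. Choice Welf.* 43:591–602, 2014.
7. P. K. Dutta. What do discounted optima converge to? *J. Econ. Theory* 55:64–94, 1991.
8. M. Fleurbaey and P. Michel. Intertemporal equity and the extension of the Ramsey criterion. *J. Math. Econ.* 39:777–802, 2003.
9. H. Furstenberg, H. Keynes and L. Shapiro. Prime flows in topological dynamics. *Israel J. Math.* 14:26–38, 1973.
10. W. H. Gottschalk and G. A. Hedlund. *Topological Dynamics*. American Mathematical Society, 1955.
11. B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10:543–556, 1985.
12. M. R. Herman. Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49:5–233, 1979.
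13. A. Jonsson. An axiomatic approach to Markov decision processes. arXiv:1701.02879.
14. A. Jonsson and M. Voorneveld. The limit of discounted utilitarianism. *Theor. Econ.* 13:19–37, 2018.
15. V. Kanovei. When a partial Borel order is linearizable. *Fund. Math.* 155:301–309, 1998.
16. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
17. H. Kesten. On a conjecture of Erdős and Szüsz related to uniform distribution mod 1. *Acta Arith.* 12:193–212, 1966.
18. T. C. Koopmans. Stationary ordinal utility and impatience. *Econometrica* 28:287–309, 1960.
19. P. B. Larson. The filter dichotomy and medial limits. *J. Math. Log.* 9:159–165, 2009.
20. L. Lauwers. Ordering infinite utility streams comes at the cost of a non-Ramsey set. *J. Math. Econ.* 46:32–37, 2010.
21. P.-A. Meyer. Limites médiales, d'après Mokobodzki. *Séminaire de Probabilités VII*, Lecture Notes in Math. 321, 198–204. Springer, 1973.
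22. K. Petersen. On a series of cosecants related to a problem in ergodic theory. *Compositio Math.* 26:313–317, 1973.
23. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
24. A. F. Veinott. On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* 37:1284–1294, 1966.
25. Y. Xu. When can an infinite-stream evaluation support dynamic programming? Compatibility, recursive compression, and generalized summation. arXiv:2610.02842, 2026.
26. W. R. Zame. Can intergenerational equity be operationalized? *Theor. Econ.* 2:187–202, 2007.
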